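\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gc}{\gamma_c}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ltwo}[1]{\left\|#1\right\|_{L^2}}

\title{The Round Complexity of Federated Stochastic Approximation\\ under Markov Noise and Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents, each observing its own Markov chain, who seek the fixed point of the average of $N$ operators that are $\gc$-contractions in an arbitrary norm. With $T$ samples per agent, $R$ rounds of communication and heterogeneity $\eta$, Khodadadian, Sharma, Joshi and Maguluri obtained mean-square error $\tilde O(1/(NT)+1/(RT)+\eta/R^2)$. Under weaker assumptions, we give an algorithm with error $O\big(1/(NT)+e^{-(1-\gc)R/2}(1/T+\eta^2)\big)$. It reaches error $\epsilon$ with linear speedup in $O\big(\log(N+\eta^2/\epsilon)/(1-\gc)\big)$ rounds, in place of $N$ or $\sqrt{N/\epsilon}$. We then prove that, for the sup norm in high dimension, this number of rounds is optimal among all protocols with messages of bounded length. In particular, order $\log N/(1-\gc)$ rounds are necessary even when all agents have the same fixed point. We apply the upper bound to federated TD-learning and $Q$-learning.
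\end{abstract}

\section{Introduction}

Stochastic approximation (SA) solves a fixed point equation from noisy evaluations of the operator. Its main examples in reinforcement learning (RL) are TD-learning and $Q$-learning. In these examples the noise comes from a Markov chain, and the operator may be nonsmooth and contractive only in a non-Euclidean norm.

In federated SA, $N$ agents collect the data and exchange model-sized messages through a server. One hopes for a \emph{linear speedup}: each agent should need $N$ times fewer samples than it would alone. Khodadadian, Sharma, Joshi and Maguluri \cite{KSJM} proved such a speedup for heterogeneous contractive operators under Markov noise. Their algorithm, FeGSAM, runs SA locally and averages the iterates every $K$ steps. With $R=T/K$ rounds and their step size, their main theorem \cite[Theorem 3.1]{KSJM} gives
\begin{equation}\label{eq:old}
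\E\|\hat\theta-\theta^*\|^2=\tilde O\Big(\frac1{NT}+\frac1{RT}+\frac{\eta}{R^2}\Big),
\end{equation}
where $\eta$ is the average distance from the agents' own fixed points to $\theta^*$. They deduce that linear speedup at error $\epsilon$ is possible with $N$ rounds if $\eta=0$, and with about $\sqrt{N/\epsilon}$ rounds otherwise.

The goal of this paper is to determine how many rounds the problem requires. \emph{We replace the polynomial dependence on $R$ in \eqref{eq:old} by an exponential one, and we show that no protocol does better, up to the constant in the exponent.} The contributions and their locations are as follows.
\begin{itemize}
\item In Section~\ref{sec:main} we prove the improved bound for a two-phase algorithm (Theorem~\ref{thm:upper}). The leading term has no logarithm of $N$ or $T$. A change of algorithm is unavoidable, because the error of FeGSAM does decay only polynomially in $R$ (Proposition~\ref{prop:fegsam}).
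\item In the same section we prove a matching lower bound (Theorem~\ref{thm:lower}). It allows unlimited local computation and arbitrary messages, which may be much longer than the dimension. This is the main technical contribution.
\item In Section~\ref{sec:rl} we derive guarantees with logarithmically many rounds for the RL problems of \cite{KSJM}.
\item Section~\ref{sec:sketch} outlines the arguments. Complete proofs are in the appendices.
\end{itemize}

\section{Related Work}

\textbf{Single node SA and variance reduction.} Finite-sample bounds for contractive SA under Markov noise are given in \cite{CMSS}. The recentered update that we use is that of SVRG \cite{JZ}, with growing batches as in \cite{FGKS}. It was brought to RL in \cite{SWWYY,W}. Variance-reduced SA in Banach spaces is studied in \cite{MKWBJ} for independent samples, and nonexpansive operators under Markov noise are studied in \cite{KFSH,SA}. We claim no novelty for the update itself.

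\textbf{Federated SA and RL.} For linear operators and independent samples, SCAFFLSA \cite{M} achieves linear speedup with logarithmically many rounds. For TD-learning with identical agents, one round suffices \cite{TPO}. FedHSA \cite{ZMH} removes the heterogeneity bias under Markov noise for nonlinear operators whose average is strongly monotone in the Euclidean norm. Federated $Q$-learning from trajectories is analyzed in \cite{WJC} with periodic averaging and in \cite{MM} with one Bellman update per epoch. Salgia and Chi \cite{SC} obtain optimal sample complexity with $\tilde O(1/(1-\gamma))$ rounds for $Q$-learning with a generative model, and our second phase follows the pattern of their algorithm.

The closest upper bound is \cite[Theorem 4.3]{NDDG}, for Euclidean strongly monotone problems in which all agents draw independent samples from the same oracle. That algorithm also works locally first and then pools minibatches, and its statistical term has the same shape as ours. Theorem~\ref{thm:upper} allows different operators, Markov noise and any norm.

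\textbf{Lower bounds on communication.} The multi-round bounds of \cite{AS} restrict the form of the updates, and the bound $\Omega(1/((1-\gamma)\log^2T))$ of \cite{SC} concerns local $Q$-learning with averaging. The bounds of \cite{WBSS,NDDG} limit the number of oracle calls instead. In \cite{NDDG}, speedup is ruled out when $R$ is below the condition number \emph{divided} by $\log N$. Our threshold is $1/(1-\gc)$ \emph{multiplied} by $\log N$, in a different model: agents know their operators and the length of messages is bounded. We know of no earlier bound, valid for all protocols, in which the rounds needed for linear speedup grow with $N$ although the agents share their solution. Our proof adapts round elimination for pointer chasing \cite{NW,MYZ}. The idea of encoding a communication problem in a Lipschitz map appears, for Brouwer fixed points, in \cite{RW}.

\section{Federated Stochastic Approximation with Few Rounds}

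\subsection{Single node}
Suppose one agent observes a Markov chain $(y_t)$ and can evaluate $H(\theta,y_t)$, whose long-run mean $\bar H(\theta)$ is a contraction. The agent can fix an anchor $\vartheta$, estimate $\bar H(\vartheta)$ once from a large batch, and estimate the differences $\bar H(\theta)-\bar H(\vartheta)$ from small batches. The noise in a difference shrinks as $\theta$ and $\vartheta$ approach the fixed point. Fixed point iteration with these estimates therefore converges geometrically, down to the accuracy of the large batch. We use this procedure twice, first within each agent and then across agents.

\subsection{The federated problem and the algorithm}
Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Agent $i\in[N]$ observes $y^i_1,\dots,y^i_T$ from a time-homogeneous Markov chain with arbitrary initial state, and can evaluate a map $H^i(\theta,y)$. Let $\bar H^i(\theta)=\lim_t\E H^i(\theta,y^i_t)$.

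\begin{assumption}\label{a:contr}
Each $\bar H^i$ is a $\gc$-contraction with respect to $\|\cdot\|$, where $\gc\in(0,1)$.
\end{assumption}

Let $\theta^{i,*}$ be the fixed point of $\bar H^i$, and let $\theta^*$ be that of $\frac1N\sum_i\bar H^i$. Put
\[
\delta=1-\gc,\qquad \eta_i=\|\theta^{i,*}-\theta^*\|,\qquad \eta=\frac1N\sum_i\eta_i .
\]
We split the noise into its value at $\theta^*$ and a remainder:
\[
\xi^i(y)=H^i(\theta^*,y)-\bar H^i(\theta^*),\qquad \zeta^i(\theta,y)=H^i(\theta,y)-\bar H^i(\theta)-\xi^i(y).
\]
Fix $\rho\in[0,1)$. Call a function $f$ \emph{$c$-mixing} for agent $i$ if, for every state $y$ and every $k\ge1$,
\[
\E\big[\|f(y^i_1)\|^2\mid y^i_0=y\big]\le c^2,\qquad \big\|\E[f(y^i_k)\mid y^i_0=y]\big\|\le c\rho^k .
\]

\begin{assumption}\label{a:mix}
There are $\sigma_i\ge0$ and $A\ge1$ such that, for agent $i$, the function $\xi^i$ is $\sigma_i$-mixing and $\zeta^i(\theta,\cdot)$ is $A\|\theta-\theta^*\|$-mixing for every $\theta$.
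\end{assumption}

\begin{assumption}\label{a:ind}
The $N$ chains are independent.
\end{assumption}

The assumptions of \cite{KSJM} imply these, with constants independent of $N$ (Lemma~\ref{lem:compare}). We do not need bounded noise or Lipschitz sample operators.

The norm enters through a constant $\kappa\ge1$ such that all martingale difference sequences satisfy
\begin{equation}\label{eq:type}
\E\Big\|\sum_kX_k\Big\|^2\le\kappa\sum_k\E\|X_k\|^2 .
\end{equation}
One can take $\kappa=1$ for weighted Euclidean norms, and hence $\kappa=d$ for any norm by John's theorem. For $\|\cdot\|_\infty$ one can take $\kappa=O(\log 2d)$, since $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth for $p\ge2$ \cite{B}. Define
\[
\sigma^2=\frac1N\sum_i\sigma_i^2,\quad \tau=\Big\lceil\frac1{1-\rho}\Big\rceil,\quad V=\frac{\kappa\tau\sigma^2}{\delta^2},\quad n=\Big\lceil\frac{(140A)^2\kappa\tau}{\delta^2}\Big\rceil,\quad J=\Big\lceil\frac3\delta\Big\rceil .
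\]

\begin{algorithm}[ht]
\caption{Two-phase federated SA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0,T,R$. Set $E_0=\lfloor T/(4n(J+1))\rfloor$ and $E_1=\lfloor(R-1)/(J+1)\rfloor$.
\STATE Each agent computes $\theta^i=\textsc{Refine}(\{i\},\theta_0,E_0,0)$ without communication.
\STATE \textbf{Return} $\hat\theta=\textsc{Refine}\big([N],\frac1N\sum_i\theta^i,E_1,\lceil T/2\rceil\big)$.
\medskip
\STATE \textbf{Procedure} $\textsc{Refine}(I,\theta,E,s)$, which reads the times $t=s+1,s+2,\dots$ in order:
\FOR{$e=1,\dots,E$}
\STATE $\vartheta\leftarrow\theta$ and $n_e\leftarrow n+\lfloor2^{e-E}T/8\rfloor$
\STATE $g\leftarrow$ average of $H^i(\vartheta,y^i_t)$ over $i\in I$ and the next $n_e$ times $t$
\FOR{$j=1,\dots,J$}
\STATE $\theta\leftarrow g\,+$ average of $H^i(\theta,y^i_t)-H^i(\vartheta,y^i_t)$ over $i\in I$ and the next $n$ times $t$
\ENDFOR
\ENDFOR
\STATE \textbf{Output} $\theta$
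\end{algorithmic}
\end{algorithm}

Each average across agents in Algorithm~\ref{alg} costs one round, in which every agent sends one vector. The total is $1+E_1(J+1)\le R$ rounds. If $R\le T/(4n)$, each call of \textsc{Refine} reads at most $E(J+1)n+T/4\le T/2$ samples per agent. The algorithm stores $O(1)$ vectors per agent and does not need to know $\sigma$ or $\eta$.

\subsection{Main results}\label{sec:main}
Throughout, $C$, $C_0$ and $c$ denote positive universal constants.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:contr}--\ref{a:ind} hold and let $D=\|\theta_0-\theta^*\|$. For all $N\ge1$ and $1\le R\le T/(4n)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\E\|\hat\theta-\theta^*\|^2\le C\left[\frac{V}{NT}+e^{-\delta R/2}\Big(\frac VT+\eta^2+e^{-\delta T/(8n)}D^2\Big)\right].
\end{equation}
\end{theorem}

The first term is the statistical error of all $NT$ samples. The expression in parentheses is the error of averaging the agents' own solutions once, and communication removes it at a geometric rate. The initial error is forgotten through local work, so it does not affect the number of rounds. No relation between $N$ and $T$ is required.

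\begin{corollary}\label{cor}
For every $\epsilon>0$, Algorithm~\ref{alg} achieves $\E\|\hat\theta-\theta^*\|^2\le\epsilon$ with
\[
R=O\Big(\frac1\delta\log\Big(1+N+\frac{\eta^2}\epsilon\Big)\Big),\qquad
T=O\Big(\frac V{N\epsilon}+\frac n\delta\log\Big(1+N+\frac{\eta^2+D^2}\epsilon\Big)\Big).
\]
\end{corollary}

\begin{remark}
If the first phase is skipped, the proof uses only that the \emph{average} operator shrinks distances to $\theta^*$ by the factor $\gc$. It then gives the bound $C[V/(NT)+e^{-\delta R/2}(V/T+D^2)]$. This covers the setting of \cite{ZMH}: for $L$-Lipschitz operators $G^i$ whose average is one-point $\mu$-strongly monotone, take $H^i=\mathrm{id}+(\mu/L^2)G^i$.
\end{remark}

We turn to the converse. In an \emph{$(R,B)$-protocol}, agent $i$ is given the entire map $H^i$ and all its $T$ samples at the start. In each of $R$ rounds, all agents simultaneously broadcast $B$ bits. A message may be any function of the sender's input, the earlier rounds and shared randomness. The output $\hat\theta$ is a function of all messages and the shared randomness.

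\begin{theorem}\label{thm:lower}
Let $\gc\in[\frac12,1)$, $\sigma>0$ and $\eta\ge0$. Let $N\ge2$ and $\tau,R,B\ge1$ be integers, and suppose that
\[
d\ge C_0R^2(R\log N+\log B),\qquad T\ge3\tau\log(16Nd).
\]
For every $(R,B)$-protocol there is a problem on $(\mathbb R^d,\|\cdot\|_\infty)$ on which
\begin{equation}\label{eq:lower}
\E\|\hat\theta-\theta^*\|_\infty^2\ge c\left[\frac{\tau\sigma^2\log d}{\delta^2NT}+e^{-12\delta R}\Big(\frac{\tau\sigma^2}{\delta^2T}+\eta^2\Big)\right].
\end{equation}
The problem satisfies Assumptions~\ref{a:contr}--\ref{a:ind} with $\sigma_i=\sigma$, $A=1$ and $\rho=1-1/\tau$. Its heterogeneity is at most $\eta$, and $\|\theta^*\|_\infty^2\le\tau\sigma^2\log d/(\delta^2T)+\eta^2$.
\end{theorem}

On these problems, with $\theta_0=0$, the last term of \eqref{eq:upper} is dominated by the others. The leading terms of \eqref{eq:upper} and \eqref{eq:lower} agree up to a universal constant. The remaining terms differ in the constant in the exponent and in one factor $\log d$.

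Suppose that, in the range of Theorem~\ref{thm:lower}, a protocol guarantees error $\epsilon$ with $T\le\Lambda\tau\sigma^2/(\delta^2N\epsilon)$ samples. Then \eqref{eq:lower} forces
\[
R\ge\frac1{12\delta}\log\Big(c\Big(\frac N\Lambda+\frac{\eta^2}\epsilon\Big)\Big).
\]
For small $\epsilon$, Corollary~\ref{cor} has $\Lambda=O(\log d)$. Its round count therefore has the optimal order, and for large $N$ the same order is needed even if one settles for $\Lambda=\sqrt N$.

\begin{remark}
The dimension in Theorem~\ref{thm:lower} depends on $B$ only through $\log B$, and Algorithm~\ref{alg} fits the model. Rounding each message to accuracy $\omega$ adds at most $2\omega$ to the recursion \eqref{eq:rec} below, and hence $O(\omega/\delta)$ to the root-mean-square error. On the hard problems all messages have norm $O((\sigma+\eta)/\delta^2)$, so $B=O(d\log(NT(1+\eta/\sigma)/\delta))$ suffices.
\end{remark}

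Finally, no analysis of FeGSAM could give \eqref{eq:upper}. FeGSAM performs $\theta^i_{t+1}=\theta^i_t+\alpha(H^i(\theta^i_t,y^i_t)-\theta^i_t)$ and averages the iterates at the multiples of $K$.

\begin{proposition}\label{prop:fegsam}
Let $N$ be even and $\eta\in[0,1]$. There is a scalar problem with $\gc=\frac12$, i.i.d.\ $\pm1$ noise, $\theta^*=0$ and heterogeneity at most $\eta$ with the following property. For all $\alpha\in(0,\frac13]$, $K\ge2$ and $T=KR$, FeGSAM started from $1$ satisfies
\[
\E\Big(\frac1N\sum_i\theta^i_t\Big)^2\ge c\Big(\frac1{RT}+\frac{\eta^2}{R^2}\Big)\qquad\text{for every }t\le T .
\]
\end{proposition}

\section{Federated Reinforcement Learning}\label{sec:rl}
Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Agent $i$ follows a behavior policy $\pi^i$ along one trajectory, independently of the others. Its state-action chain has stationary law $\mu^i$. We assume that from any start it is within $2^{-\lfloor j/\tmix\rfloor}$ of $\mu^i$ in total variation after $j$ steps, for an integer $\tmix$. The algorithm starts from $0$.

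\subsection{Federated TD-learning}
Let $\pi$ be the target policy, with Bellman operator $\mathcal T^\pi$, and assume that the ratios $\pi/\pi^i$ are uniformly bounded. Let $\Phi$ have full column rank and rows $\phi(s)$ with $\|\phi(s)\|_2\le1$. Let $\mathcal K_i$ be the diagonal matrix of stationary state probabilities of agent $i$, all of which are at least $\nu>0$. Federated $h$-step TD-learning seeks the solution $v^*$ of
\[
\sum_i\Phi^\top\mathcal K_i\big((\mathcal T^\pi)^h\Phi v-\Phi v\big)=0 .
\]

\begin{theorem}\label{thm:td}
Suppose that (a) $\pi^i=\pi$ for all $i$, or (b) $\Phi$ is the identity, or (c) $\gamma^h\le\sqrt\nu/2$. Then Algorithm~\ref{alg} finds $v^*$ to mean-square error $\epsilon$ with $O\big(1/(N\epsilon)+\log(2N+1/\epsilon)\big)$ samples per agent. It uses $O(\log2N)$ rounds in cases (a) and (b), and $O(\log(2N+1/\epsilon))$ rounds in case (c). The implied constants do not depend on $N$ or $\epsilon$.
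\end{theorem}

The corresponding round counts in \cite{KSJM} are $N$, $N$ and $\sqrt{N/\epsilon}$.

\subsection{Federated $Q$-learning}
Let $\mu_{\min}=\min_{i,s,a}\mu^i(s,a)>0$ and $\iota=\log(2|\mathcal S||\mathcal A|)$.

\begin{theorem}\label{thm:q}
Applied to blocks of the trajectories, Algorithm~\ref{alg} achieves $\E\|\hat Q-Q^*\|_\infty^2\le\epsilon$ with $O\big(\log(2N)/(1-\gamma)\big)$ rounds and
\[
O\left(\frac{\iota^2}{N\epsilon\,\mu_{\min}(1-\gamma)^4}+\frac{\tmix\,\iota}{\mu_{\min}(1-\gamma)^3}\log\Big(2N+\frac1{\epsilon(1-\gamma)^2}\Big)\right)
\]
samples per agent. The implied constants are universal.
\end{theorem}

The bound in \cite{KSJM} is $\tilde O\big(|\mathcal S|^2/(N\epsilon\mu_{\min}^5(1-\gamma)^9)\big)$ with $N$ rounds. The bounds in \cite{WJC} scale as $(1-\gamma)^{-5}$, although their importance-weighted variant needs only that the agents cover the state-action space jointly. With a generative model, $(1-\gamma)^{-3}$ is attainable \cite{SC}.

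\section{Proof Sketch}\label{sec:sketch}

\subsection{Why averaging is slow}
Take $H(\theta,y)=|\theta|/2+y$ with centered noise. Between synchronizations each local iterate fluctuates by about $\alpha\sqrt K$. The kink turns this fluctuation into a positive drift, and averaging does not reduce a drift that all agents share. Since $\alpha$ must be at least of order $1/T$, the bias is at least of order $1/\sqrt{RT}$. This is the iterate bias identified for local SGD in \cite{GYM}.

\subsection{The upper bound}
In the second phase all agents evaluate their operators at the same point, so there is no such drift. Within an epoch, the noise $\zeta^i$ is proportional to the current error and is absorbed by the contraction. The noise $\xi^i$ cancels from the differences and enters only through $g$. It does not depend on the iterates, so we can bound it without conditioning on the start of the batch. Its bias, which would not average out over agents, is then of order $\rho^{T/2}$.

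\subsection{The lower bound}
We write $\theta^*$ as $R+1$ blocks of signs, each smaller than the last by a factor $1-\Theta(\delta)$. Each operator encodes an exponentially large table. The entry addressed by the first $l-1$ blocks contains partial information on block $l$. Agents can pool this information in one round if they know the address. No agent can predict the next address alone, and a message says little about a typical entry. Thus each round reveals only one block.

The difficulty is to give all agents the same fixed point. We do this by shifting each operator by a constant. An agent who knew its shift could compute $\theta^*$ alone, so we hide the shift in the mean of that agent's noise. The shifts are independent of $\theta^*$, and hence pooling the samples does not reveal $\theta^*$ either.

\section{Conclusion}
For general contractive operators, linear speedup takes $\Theta\big(\log(N+\eta^2/\epsilon)/(1-\gc)\big)$ rounds in the worst case. The lower bound uses distinct nonlinear operators in high dimension. It does not apply to identical operators, linear operators or tabular MDPs, where fewer rounds may suffice. The best constant in the exponent remains open.

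\appendix
\begin{center}{\LARGE\textbf{Appendices}}\end{center}
Appendix~\ref{app:lower} proves the lower bounds, Appendix~\ref{app:upper} the upper bound, and Appendices~\ref{app:td} and~\ref{app:q} the applications.

\section{Lower Bounds}\label{app:lower}

\subsection{Preliminaries}
Let $L=R+1$, and let $m$ be the smallest even integer with
\begin{equation}\label{eq:m}
(3N)^R\sqrt{2NRB}\;2^{-m/4}\le\tfrac18,\qquad NLe^{-m/800}\le\tfrac1{16}.
\end{equation}
Then $m=O(R\log N+\log B)$. For $l\in[L]$ put $m_l=(L+1-l)m$ and $X_l=\{\pm1\}^{m_l}$. If $C_0$ is large, then $\sum_lm_l\le d$ and $d\ge16$. We split the first $\sum_lm_l$ coordinates into blocks of sizes $m_l$. In the constructions that use these blocks, all operators are zero in the remaining coordinates.

A \emph{path} is an element $x\in X_1\times\dots\times X_L$. A \emph{node of depth $l$} is an element of $X_1\times\dots\times X_{l-1}$, such as $x_{<l}=(x_1,\dots,x_{l-1})$. A \emph{table} $z$ assigns a vector $z(u)\in[-3,3]^{m_l}$ to each node $u$ of each depth $l$. Given $a>0$, define
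\[
q=\frac{\gc}{\gc+3\delta},\qquad a_l=aq^{l-1},\qquad \theta(x)=(a_1x_1,\dots,a_Lx_L).
\]
Since $\gc\ge\frac12$, we have $1/q\le1+6\delta$. Hence $a_L^2\ge a^2e^{-12\delta R}$.

\begin{lemma}\label{lem:embed}
For each table $z$ there is a $\gc$-contraction $U_z$ in $\|\cdot\|_\infty$, bounded by $3a$, such that
\[
U_z(\theta(x))_l=a_l\big(\gc x_l+\delta z(x_{<l})\big)\qquad\text{for all paths $x$ and all $l$.}
\]
\end{lemma}

A \emph{planted model} is a law of $(x,z^1,\dots,z^N)$ of the following form. The path $x$ is uniform. Given $x$, all entries $z^i(u)$ are independent. An entry of depth $l$ with $u\ne x_{<l}$ has a fixed finitely supported law $\nu_{i,l}$. The entry $z^i(x_{<l})$ has a density $\lambda_{i,l}(\cdot\mid x_l)\le2^{m_l/2}$ with respect to $\nu_{i,l}$.

\begin{lemma}\label{lem:path}
In a planted model, consider a deterministic $(R,B)$-protocol in which the input of agent $i$ is $z^i$. Every guess of the first sign of $x_L$ from the messages is wrong with probability at least $3/8$.
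\end{lemma}

Both lemmas are proved in Section~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:lower}}
We give one random problem for each of the three terms of \eqref{eq:lower} and bound the average error on it. This suffices, since the largest term is at least a third of the sum.

For $b\in[-\sigma/2,\sigma/2]^d$, the \emph{lazy chain with mean $b$} is defined as follows. A fresh draw has independent $\pm\sigma/2$ coordinates with mean vector $b$. The chain is stationary, and at each step it is replaced by a fresh draw with probability $1/\tau$ and otherwise stays put. If $H^i(\theta,y)=U(\theta)+y$, then $\zeta^i=0$ and $\xi^i(y)=y-b$ is $\sigma$-mixing with $\rho=1-1/\tau$. We will use
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(\tfrac12+s)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4s^2 .
\end{equation}

\paragraph{The statistical term.}
Let $s^2=\tau\log d/(32NT)\le\frac14$ and $a=s\sigma/\delta$. Draw $j$ uniformly from $[d]$. Give every agent $H^i(\theta,y)=\gc\theta+y$ and a lazy chain with mean $\delta ae_j$, where $e_j$ is the $j$th unit vector. All fixed points equal $ae_j$.

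The expected total number of fresh draws is at most $2NT/\tau$. By \eqref{eq:kl}, the mutual information between $j$ and all samples and refresh times is at most $8NTs^2/\tau=\frac14\log d$. Since $d\ge16$, Fano's inequality shows that any estimate of $j$ fails with probability at least $\frac12$. The points $ae_j$ are at mutual distance $a$. Hence the mean-square error is at least $a^2/8=\tau\sigma^2\log d/(256\delta^2NT)$.

\paragraph{The heterogeneity term.}
Assume $\eta>0$ and let $a=\eta/4$. Split the agents into groups $I_1,I_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, so that $N/|I_g|\le3$. Split each block into two equal halves. For $i\in I_g$, an entry of $z^i$ equals $N/|I_g|$ times a sign vector on half $g$, and is zero on the other half. Draw $x$ uniformly. At the node $x_{<l}$ the signs are those of $x_l$, and at all other nodes they are independent and uniform. This is a planted model, since each density takes only the values $0$ and $2^{m_l/2}$.

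Let $H^i=U_{z^i}$, with no noise. Since $\frac1N\sum_iz^i(x_{<l})=x_l$, Lemma~\ref{lem:embed} gives $\theta^*=\theta(x)$. Also $\|\theta^{i,*}\|_\infty\le3a$, so $\eta_i\le4a=\eta$. Condition on the shared randomness, and guess the first sign of $x_L$ by the sign of the corresponding coordinate of $\hat\theta$. A wrong guess implies $\|\hat\theta-\theta^*\|_\infty\ge a_L$. By Lemma~\ref{lem:path}, the mean-square error is at least $\frac38a_L^2\ge c\eta^2e^{-12\delta R}$.

\paragraph{The term with a common fixed point.}
Let $T'=\lfloor3T/\tau\rfloor$ and $a=\sigma/(230\,\delta\sqrt{T'})$. Draw $x$ uniformly. Independently, draw $w^i_l$ uniformly from $\{-2,0,2\}^{m_l}$ for each $i$ and $l$. Set
\[
z^i(x_{<l})=x_l-w^i_l ,
\]
and let all other entries of depth $l$ be independent and uniform on $\{\pm1,\pm3\}^{m_l}$. Give agent $i$ the map $H^i(\theta,y)=U_{z^i}(\theta)+y$ and a lazy chain whose mean in block $l$ is $\delta a_lw^i_l$. Then
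\[
\bar H^i(\theta(x))_l=a_l\big(\gc x_l+\delta(x_l-w^i_l)\big)+\delta a_lw^i_l=a_lx_l .
\]
So every agent has the fixed point $\theta(x)$, and the heterogeneity is zero.

We now show that the samples can be made public. Fix one agent and one coordinate, and let $P_w$ be the law of its first $T'$ fresh draws when the corresponding coordinate of $w^i_l$ is $w$. Each draw is positive with probability $\frac12+s$, where $|s|\le2\delta a/\sigma$. By \eqref{eq:kl} and Pinsker's inequality, $d_{TV}(P_{\pm2},P_0)\le2\sqrt2/230\le\frac1{80}$. Hence $\min_wP_w$ has mass at least $\frac{39}{40}$, and
\[
P_w=\tfrac{39}{40}P_*+\tfrac1{40}P'_w
\]
for probability measures $P_*$ and $P'_w$, where $P_*$ does not depend on $w$. We may therefore generate these draws as follows. Flag each pair (agent, coordinate) independently with probability $\frac1{40}$. Use $P'_w$ for flagged pairs and $P_*$ for the others.

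Let $\mathcal Y$ consist of the flags, the flagged values of $w$, the first $T'$ fresh draws of every agent, the refresh times and the shared randomness. Call $\mathcal Y$ \emph{good} if no agent needs more than $T'$ fresh draws and no agent has more than $m_l/20$ flags in any block $l$. By the Chernoff and Hoeffding bounds, $\mathcal Y$ fails to be good with probability at most
\[
Ne^{-T/(3\tau)}+NLe^{-m/800}\le\tfrac18 .
\]

Condition on a good $\mathcal Y$. The samples are now fixed, so the protocol is a deterministic protocol on the tables. The path, the unflagged values of $w$ and the entries off the path are still independent and uniform. With respect to the uniform law on $\{\pm1,\pm3\}$, a coordinate of $z^i(x_{<l})$ has density at most $\frac43$ if it is unflagged and at most $4$ if it is flagged. The density of the whole entry is thus at most
\[
\big(\tfrac43\cdot3^{1/20}\big)^{m_l}\le1.41^{m_l}\le2^{m_l/2}.
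\]
So the conditional law is a planted model. Lemma~\ref{lem:path} applies as before, and the mean-square error is at least
\[
\tfrac78\cdot\tfrac38\,a_L^2\ge c\,e^{-12\delta R}\frac{\tau\sigma^2}{\delta^2T}.
\]
In all three constructions $\|\theta^*\|_\infty=a$, which gives the stated bound on $\theta^*$. \qed

\subsection{Proof of Proposition~\ref{prop:fegsam}}
Let $H^i(\theta,y)=|\theta|/2+y\pm\eta/2$, where $y$ is a uniform sign and half of the agents use each shift. Then $\theta^*=0$, and the local fixed points are $\eta$ and $-\eta/3$. Put $M_t=\frac1N\sum_i\E\theta^i_t$ and $u_t=\frac1N\sum_i\E|\theta^i_t|$, so that
\[
M_{t+1}=(1-\alpha)M_t+\alpha u_t/2,\qquad M_0=1 .
\]
It suffices to show that $M_t\ge c(1/\sqrt{RT}+\eta/R)$. If $\alpha T<1$, then $M_t\ge(1-\alpha)^T\ge e^{-2}$. So assume $\alpha T\ge1$, and let $k=\lfloor\min\{K/2,1/\alpha\}\rfloor\ge1$.

Consider a time $t$ with $t\bmod K\ge k$, so that the last $k$ steps were local. The map $\theta\mapsto(1-\alpha)\theta+\alpha|\theta|/2$ has slope at least $1-3\alpha/2\ge e^{-3\alpha}$. Let $S$ be the sum of the last $k$ noise signs of agent $i$. Given $\theta^i_{t-k}$, the variable $\theta^i_t-e^{-3}\alpha S$ is nondecreasing in each of these signs. The Harris and Khintchine inequalities give
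\[
\E|\theta^i_t|\ge\E[\theta^i_t\operatorname{sign}S]\ge e^{-3}\alpha\,\E|S|\ge c\alpha\sqrt k .
\]
Next, couple two agents with opposite shifts by giving them the same noise since the last synchronization. Their difference $\Delta$ starts at $0$ and obeys $\Delta_{j+1}\ge e^{-3\alpha}\Delta_j+\alpha\eta$, so $\Delta_t\ge e^{-3}\alpha k\eta$. Combining the two estimates and using $\alpha\ge1/T$, we get $u_t/2\ge b$ for some $b\le1$ with $b\ge c(1/\sqrt{RT}+\eta/R)$.

In each period we use $u_t\ge0$ for the first $k$ steps and $u_t/2\ge b$ for the rest. Let $p=(1-\alpha)^k\ge e^{-2}$ and $r=(1-\alpha)^{K-k}\le p$. If $M_t\ge b/2$ at the start of a period, then $M_t\ge pb/2$ throughout it. At its end, $M_t\ge b(pr/2+1-r)\ge b(r^2/2+1-r)\ge b/2$. By induction, $M_t\ge e^{-2}b/2$ for all $t$. \qed

\subsection{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
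Define $U_z$ on the finite set of points $\theta(x)$ by the stated formula. Its values are bounded by $3a$. If $x$ and $x'$ first differ in block $k$, then $\|\theta(x)-\theta(x')\|_\infty=2a_k$. The two images agree in the blocks $l<k$. In block $k$ they use the same table entry, so they differ by $2\gc a_k$. In a block $l>k$ they differ by at most $2a_l(\gc+3\delta)\le2\gc a_k$. Thus every coordinate of $U_z$ is $\gc$-Lipschitz on this set. Extend each coordinate $f$ by McShane's formula $\theta\mapsto\min_x\{f(\theta(x))+\gc\|\theta-\theta(x)\|_\infty\}$, and clip the result to $[-3a,3a]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\Pi_r$ denote the messages of the first $r$ rounds. For $0\le k\le L$, let $P_k$ be the model in which only the depths $l\le k$ are planted, so that \emph{every} entry of $z^i$ of depth $l>k$ has law $\nu_{i,l}$. Write $\E_k$ for its expectation. For $I\subseteq[N]$, let $P_{k,I}$ be $P_{k-1}$ with depth $k$ also planted for the agents in $I$. Define
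\[
\epsilon_k=\max_I\ d_{TV}\big(\text{law of }(x,\Pi_{k-1})\text{ under }P_{k,I},\ \text{law of }(x,\Pi_{k-1})\text{ under }P_{k-1}\big).
\]
Then $\epsilon_1=0$. With $\beta=\sqrt{2NRB}\,2^{-m/4}$, we will prove that
\begin{equation}\label{eq:hybrid}
\epsilon_k\le N(2\epsilon_{k-1}+\beta),\qquad 2\le k\le L .
\end{equation}
By \eqref{eq:m} this gives $\epsilon_L\le(3N)^R\beta\le\frac18$. Under $P_{L-1}$ the block $x_L$ is independent of the tables, so any guess from $\Pi_R=\Pi_{L-1}$ fails with probability $\frac12$. Under the true law $P_L$ it therefore fails with probability at least $\frac38$.

\emph{Step 1: reduction to one agent.} For a transcript $\pi$ of $r$ rounds, let $\Gamma_i(\pi)$ be the set of tables with which agent $i$ would send each of its messages in $\pi$ when shown the preceding rounds of $\pi$. Then $\{\Pi_r=\pi\}=\bigcap_i\{z^i\in\Gamma_i(\pi)\}$. In all our models the tables are independent given $x$. Consequently:
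\begin{itemize}
\item[$(\ast)$] given $(x,\Pi_r)$, the table $z^i$ has its law given $x$, conditioned on $\Gamma_i(\Pi_r)$.
\end{itemize}
Fix $k\ge2$. Let $f_i=f_i(x,\Pi_{k-1})$, where
\[
f_i(x,\pi)=\frac{P_k(z^i\in\Gamma_i(\pi)\mid x)}{P_{k-1}(z^i\in\Gamma_i(\pi)\mid x)}\qquad(0/0=1).
\]
The law of $(x,\Pi_{k-1})$ under $P_{k,I}$ has density $\prod_{i\in I}f_i$ with respect to its law under $P_{k-1}$. Since $(1-\prod_{i\in I}f_i)_+\le\sum_i(1-f_i)_+$,
\begin{equation}\label{eq:step1}
\epsilon_k\le\sum_i\E_{k-1}(1-f_i)_+ .
\end{equation}

\emph{Step 2: removing depth $k-1$ for the other agents.} Fix $i$ and let $Q=P_{k-1,\{i\}}$. The set $\Gamma_i(\Pi_{k-1})$ does not involve the messages of the other agents in round $k-1$. Hence $f_i$ is a function of $(x,\Pi_{k-2},z^i)$. Given $x$, the table $z^i$ has the same law under $Q$ and $P_{k-1}$. By $(\ast)$, this remains true given $(x,\Pi_{k-2})$. The laws of $(x,\Pi_{k-2})$ under $Q$ and under $P_{k-1}$ are each within $\epsilon_{k-1}$ of its law under $P_{k-2}$. Since $(1-f_i)_+\in[0,1]$,
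\begin{equation}\label{eq:step2}
\E_{k-1}(1-f_i)_+\le2\epsilon_{k-1}+\E_Q(1-f_i)_+ .
\end{equation}

\emph{Step 3: the messages say little about the next entry.} Write $v=x_{k-1}$, $\nu=\nu_{i,k}$ and $\lambda=\lambda_{i,k}(\cdot\mid x_k)$. Let $W$ consist of the blocks of $x$ other than $v$, together with the entry $z^i(x_{<k-1})$. For $u\in X_{k-1}$, let $Z_u=z^i(x_{<k-1},u)$. Let $\mu_u$ be the conditional law of $Z_u$ given $(W,\Pi_{k-1})$ under $P_{k-2}$.

Under $P_{k-2}$, the block $v$ is uniform and independent of $W$ and the tables. Moreover, given $W$, the $Z_u$ are independent with law $\nu$. Mutual information is superadditive for independent variables, and $\Pi_{k-1}$ has at most $NRB$ bits. Hence
\begin{equation}\label{eq:info}
\E_{k-2}\KL(\mu_v\|\nu)=2^{-m_{k-1}}\sum_uI(Z_u;\Pi_{k-1}\mid W)\le2^{-m_{k-1}}NRB .
\end{equation}
The density $dQ/dP_{k-2}=\lambda_{i,k-1}(z^i(x_{<k-1})\mid v)$ is a function of $(W,v)$ and is at most $2^{m_{k-1}/2}$. Therefore $Z_v$ has conditional law $\mu_v$ given $(W,v,\Pi_{k-1})$ under $Q$ as well. By $(\ast)$, $f_i=\E_Q[\lambda(Z_v)\mid x,\Pi_{k-1}]$. Jensen's inequality now gives
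\[
\E_Q(1-f_i)_+\le\E_Q\Big(1-\int\lambda\,d\mu_v\Big)_+ .
\]

Put $M=2^{m_k/2}$, so that $\int\lambda\,d\nu=1$ and $\int\lambda^2d\nu\le M$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we have $\log\int e^{-t\lambda}d\nu\le-t+t^2M/2$ for $t>0$. The variational formula for relative entropy gives $1-\int\lambda\,d\mu\le\KL(\mu\|\nu)/t+tM/2$ for every law $\mu$. Optimizing over $t$ yields $1-\int\lambda\,d\mu\le\sqrt{2M\,\KL(\mu\|\nu)}$. Together with the bound on $dQ/dP_{k-2}$ and \eqref{eq:info}, this gives
\[
\E_Q(1-f_i)_+\le\sqrt{2\cdot2^{m_k/2}\cdot2^{m_{k-1}/2}\cdot2^{-m_{k-1}}NRB}=\beta ,
\]
because $m_{k-1}-m_k=m$. With \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:hybrid}.
\end{proof}

\section{Analysis of the Two-Phase Algorithm}\label{app:upper}

\subsection{Preliminaries}
Write $\Ltwo X=(\E\|X\|^2)^{1/2}$, and let $\F_t$ be generated by all chains up to time $t$. For nonempty $I\subseteq[N]$, let $\bar H_I=|I|^{-1}\sum_{i\in I}\bar H^i$. Let $\theta_I$ be its fixed point, and let $\sigma_I^2=|I|^{-1}\sum_{i\in I}\sigma_i^2$.

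\subsection{Proof of Theorem~\ref{thm:upper}}
Both phases are covered by one proposition.

\begin{proposition}\label{prop:refine}
If $\theta$ is $\F_s$-measurable, the output $\theta^+$ of $\textsc{Refine}(I,\theta,E,s)$ satisfies
\[
\Ltwo{\theta^+-\theta_I}\le4^{-E}\Ltwo{\theta-\theta_I}+\frac{9\sigma_I}\delta\sqrt{\frac{\kappa\tau}T}\Big(\frac6{\sqrt{|I|}}+\rho^s\Big)+\frac14\|\theta_I-\theta^*\| .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply the proposition with $I=\{i\}$ and use $\|\theta_0-\theta^{i,*}\|\le D+\eta_i$. This gives
\[
\Ltwo{\theta^i-\theta^*}\le4^{-E_0}D+3\eta_i+\frac{63\sigma_i}\delta\sqrt{\frac{\kappa\tau}T}.
\]
Average over $i$, using $\frac1N\sum_i\sigma_i\le\sigma$. Then apply the proposition with $I=[N]$, for which $\theta_I=\theta^*$:
\[
\Ltwo{\hat\theta-\theta^*}\le4^{-E_1}\Big(4^{-E_0}D+3\eta+63\sqrt{V/T}\Big)+54\sqrt{\frac V{NT}}+9\rho^{T/2}\sqrt{\frac VT}.
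\]
Since $J+1\le5/\delta$, we have $E_1\ge\delta R/5-1$ and $E_0\ge\delta T/(20n)-1$. Hence $16^{-E_1}\le16e^{-\delta R/2}$ and $16^{-E_0}\le16e^{-\delta T/(8n)}$. Also $\rho^T\le e^{-T/\tau}\le e^{-R}$, because $T\ge4nR$ and $n\ge\tau$. Squaring gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $R=\lceil\frac2\delta\log(1+N+4C\eta^2/\epsilon)\rceil$ and
\[
T=\Big\lceil\max\Big\{\frac{4CV}{N\epsilon},\ 4nR,\ \frac{8n}\delta\log\Big(1+\frac{4CD^2}\epsilon\Big)\Big\}\Big\rceil .
\]
Each of the four terms of \eqref{eq:upper} is then at most $\epsilon/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:refine}}
We use the following bound on a batch average, proved in Section~\ref{app:aux}.

\begin{lemma}\label{lem:batch}
Let $s_0\le s$ and $\ell\ge\tau$. For $i\in I$ let $f^i$ be $c_i$-mixing for agent $i$, where $f^i$ and $c_i$ may depend on $\F_{s_0}$. Put $\bar c^2=|I|^{-1}\sum_{i\in I}c_i^2$. Then
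\[
\E\bigg[\Big\|\frac1{|I|\ell}\sum_{i\in I}\sum_{t=s+1}^{s+\ell}f^i(y^i_t)\Big\|^2\,\bigg|\,\F_{s_0}\bigg]^{1/2}\le\bar c\left(6\sqrt{\frac{\kappa\tau}{|I|\ell}}+\frac\tau\ell\rho^{s-s_0}\right).
\]
\end{lemma}

Fix an epoch $e$, with iterates $\theta_{(0)}=\vartheta,\theta_{(1)},\dots,\theta_{(J)}$. Let $\langle\cdot\rangle$ denote the average over $I$ and the batch that defines $g$. Let $\langle\cdot\rangle_j$ denote the average over $I$ and the batch that produces $\theta_{(j+1)}$. Then
\[
\theta_{(j+1)}=\bar H_I(\theta_{(j)})+\langle\xi\rangle+\langle\zeta(\vartheta)\rangle+\langle\zeta(\theta_{(j)})\rangle_j-\langle\zeta(\vartheta)\rangle_j .
\]
In each of the three $\zeta$-terms, the argument $\theta'$ is known at the start of the batch, and the batch has length at least $n$. Apply Lemma~\ref{lem:batch} conditionally on the start of the batch. By the choice of $n$, such a term has $L^2$ norm at most
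\[
7A\sqrt{\kappa\tau/n}\,\Ltwo{\theta'-\theta^*}\le\frac\delta{20}\Ltwo{\theta'-\theta^*}.
\]
For the $\xi$-term, apply the lemma with $s_0=0$. The batch starts no earlier than $s$ and $n_e\ge2^{e-E}T/8$, so
\[
\Ltwo{\langle\xi\rangle}\le2^{(E-e)/2}\chi,\qquad \chi:=\sigma_I\sqrt{\frac{8\kappa\tau}T}\Big(\frac6{\sqrt{|I|}}+\rho^s\Big).
\]
Let $u_j=\Ltwo{\theta_{(j)}-\theta_I}$ and $\Delta=\|\theta_I-\theta^*\|$. Contraction and Minkowski's inequality give
\begin{equation}\label{eq:rec}
u_{j+1}\le\Big(1-\frac{19\delta}{20}\Big)u_j+2^{(E-e)/2}\chi+\frac\delta{20}(2u_0+3\Delta).
\end{equation}
Since $\delta J\ge3$, iterating yields
\[
u_J\le\Big(e^{-2.85}+\frac2{19}\Big)u_0+\frac{20}{19\delta}2^{(E-e)/2}\chi+\frac{3\Delta}{19}\le\frac{u_0}4+\frac2\delta2^{(E-e)/2}\chi+\frac\Delta6 .
\]
Now iterate over the epochs. The coefficient of $\Delta$ is at most $\frac16\cdot\frac43\le\frac14$. The coefficient of $\chi/\delta$ is at most $2/(1-2^{-3/2})\le9/\sqrt8$. This proves the proposition. \qed

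\subsection{Auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Work conditionally on $\F_{s_0}$. Let $M^i_u=\E[\sum_{t=s+1}^{s+\ell}f^i(y^i_t)\mid\F_u]$ for $u\ge s_0$. This martingale depends only on chain $i$. The terms with $t>u$ contribute at most $c_i\sum_{k\ge1}\rho^k\le c_i\tau$ to its norm, and $\|M^i_{s_0}\|\le c_i\tau\rho^{s-s_0}$.

Consider its increments along the times $s_0,s,s+\tau,s+2\tau,\dots$, until $s+\ell$ is reached. There are at most $\lceil\ell/\tau\rceil+1\le3\ell/\tau$ of them. Each consists of at most $\tau$ observed terms and two of the contributions just bounded, so its $L^2$ norm is at most $3c_i\tau$. The chains are independent, so listing the increments agent after agent gives one martingale difference sequence. By \eqref{eq:type}, its sum has second moment at most $27\kappa\tau\ell\,|I|\,\bar c^2$. Take the square root, add $\sum_i\|M^i_{s_0}\|\le|I|\bar c\,\tau\rho^{s-s_0}$, and divide by $|I|\ell$.
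\end{proof}

In \cite{KSJM}, coordinates are centered at $\theta^*=0$ and $H^i(\theta,y)=G^i(\theta,y)+b^i(y)$. As in the proofs and applications there, we read the mixing bounds as holding from every initial state, and the chains as mutually independent.

\begin{lemma}\label{lem:compare}
Assumptions 3.1--3.4 of \cite{KSJM} imply Assumptions~\ref{a:contr}--\ref{a:ind}, with $\sigma$, $A$ and $\tau$ bounded independently of $N$.
\end{lemma}

\begin{proof}
Only Assumption~\ref{a:mix} needs proof. Let $\bar G^i$ and $\bar b^i$ be the limiting means, and let $f^i_k(y)=\E[b^i(y^i_k)\mid y^i_0=y]$. The assumptions of \cite{KSJM} provide constants $c_1$ and $\rho_0\in(0,1)$ such that, for all initial states,
\begin{gather*}
\|G^i(\theta,y)\|\le c_1\|\theta\|,\qquad\|\E G^i(\theta,y^i_k)-\bar G^i(\theta)\|\le c_1\|\theta\|\rho_0^k,\\
\|b^i(y)\|\le c_1,\qquad\Big\|\frac1N\sum_if^i_k(y^i)\Big\|\le c_1\rho_0^k .
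\end{gather*}
Thus $\xi^i=b^i-\bar b^i$ and $\zeta^i=G^i-\bar G^i$, and we can take $A=1+2c_1$.

Let $o_{i,k}\le2c_1$ be the diameter of the range of $f^i_k$. The vector $\bar b^i$ lies in the closed convex hull of this range, so $\|f^i_k(y)-\bar b^i\|\le o_{i,k}$. For any states $y^i,\tilde y^i$ and any signs, the last displayed bound gives $\|\sum_i\pm(f^i_k(y^i)-f^i_k(\tilde y^i))\|\le2Nc_1\rho_0^k$. By equivalence of norms, $\sum_i\|v_i\|\le c_2\max_\pm\|\sum_i\pm v_i\|$ for all vectors $v_i$, where $c_2$ depends only on the normed space. Hence $\frac1N\sum_io_{i,k}^2\le4c_1^2c_2\rho_0^k$.

Put $\sigma_i^2=\sum_{k\ge0}o_{i,k}^2\rho_0^{-k/2}$ and $\rho=\rho_0^{1/4}$. Then $o_{i,k}\le\sigma_i\rho^k$, so $\xi^i$ is $\sigma_i$-mixing. Finally, $\sigma^2\le4c_1^2c_2/(1-\sqrt{\rho_0})$.
\end{proof}

\section{Federated TD-learning}\label{app:td}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
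Let $y=(S_0,A_0,\dots,S_h)$ be a sliding window of the trajectory. As in \cite{KSJM}, for $\beta>0$ set
\[
H^i(v,y)=v+\frac1\beta\phi(S_0)\sum_{l=0}^{h-1}\gamma^l\prod_{j=0}^l\frac{\pi(A_j|S_j)}{\pi^i(A_j|S_j)}\Big(r(S_l,A_l)+\gamma\phi(S_{l+1})^\top v-\phi(S_l)^\top v\Big).
\]
The stationary mean telescopes to $v+\beta^{-1}\Phi^\top\mathcal K_i((\mathcal T^\pi)^h\Phi v-\Phi v)$. Its linear part is $\mathrm{Id}-W_i/\beta$, where $W_i=\Phi^\top\mathcal K_i(\mathrm{Id}-\gamma^hP^h)\Phi$ and $P$ is the transition matrix of $\pi$.

In case (b), $\beta=1$ gives a sup-norm contraction with $\delta=\nu(1-\gamma^h)$. For the other cases, write $\|x\|_i^2=x^\top\mathcal K_ix$. In case (a), stationarity gives $\|P^hx\|_i\le\|x\|_i$. In case (c), $\gamma^h\|P^hx\|_i\le\gamma^h\|x\|_\infty\le\frac12\|x\|_i$. In both cases
\[
v^\top W_iv\ge w\|v\|_2^2,\qquad w=\min\{1-\gamma,\tfrac12\}\,\nu\,\lambda_{\min}(\Phi^\top\Phi).
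\]
Since $\|W_i\|_2\le2$, the choice $\beta=4/w$ gives $\|\mathrm{Id}-W_i/\beta\|_2^2\le1-w^2/4$. This verifies Assumption~\ref{a:contr}.

The maps $H^i(\cdot,y)$ are affine with uniformly bounded coefficients, so all fixed points are bounded independently of $N$. The window chains mix geometrically in total variation, so Assumption~\ref{a:mix} holds with constants independent of $N$. Finally, $\eta=0$ in cases (a) and (b). Corollary~\ref{cor} completes the proof.
\end{proof}

\section{Federated $Q$-learning}\label{app:q}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Let $k=16\tmix$ and $\ell=\lceil32\tmix/\mu_{\min}\rceil$. Cut each trajectory into consecutive blocks $y$ of $\ell$ transitions $(S_j,A_j,S_{j+1})$. The blocks form a Markov chain. Let $\mathcal V_{s,a}$ be the set of the first $k$ visits to $(s,a)$ in the block, or of all visits if there are fewer. Define
\[
H^i(Q,y)(s,a)=Q(s,a)+\frac1k\sum_{j\in\mathcal V_{s,a}}\Big(r(s,a)+\gamma\max_{a'}Q(S_{j+1},a')-Q(s,a)\Big).
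\]
This map is $1$-Lipschitz in $\|\cdot\|_\infty$.

\emph{Contraction.} Whether $j\in\mathcal V_{s,a}$ is decided before $S_{j+1}$ is drawn. Hence $\bar H^i(Q)=Q+p_i\cdot(\mathcal TQ-Q)$ entrywise, where $\mathcal T$ is the Bellman optimality operator and $p_i(s,a)=\E|\mathcal V_{s,a}|/k$ in stationarity. Write $\mu=\mu^i(s,a)$. The number of visits to $(s,a)$ in a stationary block has mean $\ell\mu\ge2k$. Its variance is at most $2\ell\mu\sum_{j\ge0}2^{-\lfloor j/\tmix\rfloor}=4\ell\mu\tmix$. By Chebyshev's inequality, it is less than $k$ with probability at most $16\tmix/(\ell\mu)\le\frac12$. So $p_i\in[\frac12,1]$, and we may take $\delta=(1-\gamma)/2$. Every agent has the fixed point $Q^*$, so $\eta=0$.

\emph{Mixing.} Given block $0$, the law of block $t\ge1$ is within $2^{-(t-1)}$ of stationarity in total variation. By the Lipschitz property, the condition on $\zeta^i$ holds with $\rho=\frac12$ and $A=4$. Given the previous block, each coordinate of $k\xi^i$ is a sum of at most $k$ martingale differences bounded by $1/(1-\gamma)$, one for each visit. So $\xi^i$ has conditional mean zero. Azuma's inequality and a union bound give $\sigma_i^2=O\big(\iota/(k(1-\gamma)^2)\big)$.

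We therefore have $\kappa=O(\iota)$, $\tau=2$, $D\le1/(1-\gamma)$, and
\[
n=O\Big(\frac\iota{(1-\gamma)^2}\Big),\qquad V=O\Big(\frac{\iota^2}{\tmix(1-\gamma)^4}\Big).
\]
Corollary~\ref{cor} bounds the number of rounds and the number of blocks. Multiplying the latter by $\ell$ gives the stated number of samples.
\end{proof}

\end{document}
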